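# Trained Mixtures of Nonlinearities on Arbitrary Data: Free Energy and Test Error at Proportional Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact results for nonlinear networks whose width is comparable to the sample size usually require a frozen hidden layer or a specific model of the data. We remove both requirements for Bayesian networks with one hidden layer. Each neuron has Gaussian input weights and an activation function drawn from a mixture, which includes a bounded readout weight, and all of these are trained. For arbitrary inputs in the unit ball, in any dimension and at any fixed ratio of samples to width, we prove a formula for the free energy. It is the infimum, over the law of one neuron, of the mean-field functional plus a log-determinant. We also show that the posterior of the outputs is asymptotically a mixture of explicit Gaussians. When distinct minimizers do not coexist, this gives the test error for any data distribution. Finally, we find that training selects its own mixture of nonlinearities, and that on a pair of tasks a mixture can beat every single nonlinearity by an arbitrarily large factor.

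## 1 Introduction

Neural networks are useful largely because they adapt their features to the data they are given. Those data are structured, they seldom come with a tractable probabilistic model, and the number of examples is typically at least as large as the width of the network.

Theory has had difficulty treating these facts together. Infinite-width limits apply to any dataset, but they hold the dataset fixed while the network grows [5, 6]. Random matrix theory lets the two grow together, but it usually freezes the hidden layer [2, 3]. For trained nonlinear networks of proportional width, the known formulas rest on unproved Gaussian approximations [9] or on special data [16].

Adlam, Levinson and Pennington [1] studied frozen features $f(WX;B)$, in which a random bias selects an activation function for each neuron. They suggested that their theory extends beyond nearly orthogonal data. They also left open how the mixture should be chosen, and why their test error coincides with generalized cross-validation (GCV).

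In this work, we use their notion of a mixture to solve the trained model on arbitrary data. A readout weight is one more parameter of the activation function. The weights along the leading principal components of the data also behave like biases. Once these are conditioned on, the remaining fluctuations of the output are nearly Gaussian, whatever the dataset.

### 1.1 Our contributions

Our main result is an exact variational formula for the free energy of the trained network, with no distributional or spectral assumption on the inputs (Thm. 1). To our knowledge it is the first such formula for a nonlinear network of proportional width. We also obtain the following.

- The posterior law of the outputs on the training set, and hence the training error (Thm. 2).
- The test error under bounded Lipschitz losses for iid samples from any distribution, in the absence of phase coexistence (Thm. 3). It takes the leave-one-out form of ridge regression, although the features are learned.
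- A formula for the mixture selected by training, and an unbounded separation between mixtures and single nonlinearities (Cor. 1).

### 1.2 Related work

Spectra of frozen features were computed in [1, 2, 3]. Conditioning on a spike in the weights is used in [4] to analyze one gradient step. For a fixed dataset, wide Bayesian networks are described by Gaussian processes [5] or by a mean-field variational principle [6, 7], depending on the scaling.

At proportional width, Li and Sompolinsky [8] found that the kernel of a linear network is renormalized by a scalar. Pacelli et al. [9] conjectured an exact formula of this kind for one nonlinear hidden layer. An ansatz for deep networks appears in [10], and [11] studies the condensation of hidden units with the replica method. Field-theoretic work derives data-dependent neuron laws and their fluctuation corrections [12, 13]. These derivations are heuristic, and they are the closest precedents for the form of our answer. Rigorous results cover linear networks [14, 15] and a matched teacher with Gaussian inputs [16].

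Mean-field formulas hold for Hamiltonians of low complexity [17, 18]. Here the mean-field formula needs a correction of leading order. The correction is a determinant of the kind that appears as a constant prefactor in Laplace's method [19]. Our proofs borrow the martingale embedding of [20], an information inequality of the type used in [21], and the cavity identity of [22].

## 2 Preliminaries

Consider inputs $X\in\mathbb R^{n_0\times m}$ with columns $x_\alpha$, labels $y\in\mathbb R^m$, and the Gram matrix $K=X^\top X$. A neuron is a pair $\theta=(w,b)$ with prior $P=\mathcal N(0,I_{n_0})\otimes\mu_B$. Its feature vector and the output of a network of width $n$ are

$$F(\theta)=f(X^\top w;b)\in\mathbb R^m,\qquad S=\frac1{\sqrt n}\sum_{a=1}^nF(\theta_a).$$

The parameter $b$ ranges over a standard Borel space, and $f$ is jointly measurable. A *single nonlinearity* is the case $f(z;b)=b\,\sigma(z)$, where $b$ is the readout weight. A Gaussian additive bias is obtained by appending a constant coordinate to the inputs.

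Fix a noise variance $\gamma>0$. The *trained network* is a sample from the posterior, whose density with respect to $P^{\otimes n}$ is proportional to $e^{-\|y-S\|^2/2\gamma}$. The *free energy* is

$$\mathcal F=-\log\mathbb E_{P^{\otimes n}}\,e^{-\|y-S\|^2/2\gamma}.$$

We write $D$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $W_2$ for the quadratic Wasserstein distance. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

### 2.1 Methods for computing the free energy

The Gibbs inequality $\mathbb E_\pi h\le D(\pi\|Q)+\log\mathbb E_Qe^h$ gives

$$\mathcal F=\min_\pi\Big\{D(\pi\|P^{\otimes n})+\frac1{2\gamma}\mathbb E_\pi\|y-S\|^2\Big\},\tag{1}$$

with the minimum attained at the posterior. The mean-field method restricts $\pi$ to product laws. When $m$ and $n$ are comparable this loses a term of order $n$, because the neurons can reduce the variance of $S$ by becoming correlated.

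The price of doing so is the *total correlation* $\mathrm{TC}$, the relative entropy between a joint law and the product of its marginals. It is at most the relative entropy to any product law. Our task is to find the optimal trade-off between total correlation and variance.

## 3 Result for the free energy

### 3.1 Main theorem

We fix $f$, $\mu_B$, $\gamma$ and a constant $A$, let $n\to\infty$, and assume:

1. $\|x_\alpha\|\le1$ for all $\alpha$, and $m\le An$.
2. Each $f(\cdot\,;b)$ is 1-Lipschitz, and there are slopes $s_\pm(b)$ with $|f(z;b)-s_\pm(b)z|\le1$ for $\pm z\ge0$.

The constants $1$ can be changed by rescaling. Assumption 2 therefore covers mixtures of ReLU, tanh, GELU and softplus units with bounded readouts. The input dimension is unrestricted.

For a law $\nu$ of one neuron with $D(\nu\|P)<\infty$, define

$$R_\nu=y-\sqrt n\,\mathbb E_\nu F,\qquad C_\nu=\mathrm{Cov}_\nu(F),\qquad G_\nu=(\gamma I+C_\nu)^{-1},$$

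$$\Psi(\nu)=nD(\nu\|P)+\frac1{2\gamma}\|R_\nu\|^2+\frac12\log\det\Big(I+\frac{C_\nu}{\gamma}\Big),\qquad\Psi^*=\inf_\nu\Psi(\nu).\tag{2}$$

**Theorem 1.** *Fix $L<\infty$. Uniformly over all $(X,y)$ that satisfy Assumption 1 and $\min(\mathcal F,\Psi^*)\le Ln$,*

$$\mathcal F=\Psi^*+o(n).$$

**Theorem 2.** *Under the same assumptions, there is a symmetric statistic $J$ of the neurons, taking $e^{o(n)}$ values, with the following property. Let $\nu_J$ be the posterior law of one neuron given $J$, and let*

$$Q_\nu=\mathcal N\big(y-R_\nu,\ \gamma I-\gamma^2G_\nu\big).$$

*Then, uniformly over the data and with expectations under the posterior,*

$$\mathbb E\,\Psi(\nu_J)=\Psi^*+o(n),\qquad\mathbb E\,W_2^2\big(\mathrm{Law}(S\mid J),Q_{\nu_J}\big)=o(n).$$

The proofs are in the Supplementary Materials. Thm. 2 implies that the training error is

$$\mathbb E\|y-S\|^2=\mathbb E\big[\|R_{\nu_J}\|^2+\gamma m-\gamma^2\operatorname{tr}G_{\nu_J}\big]+o(n).$$

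**Remark 1.** The condition involving $L$ holds whenever $\mathbb E_PF=0$ and $\|y\|^2=O(n)$. It also holds when $y=\sqrt n\,\mathbb E_\nu F$ plus bounded noise, with $D(\nu\|P)=O(1)$. The theorem thus covers both the standard and the mean-field scaling of the output.

**Remark 2.** The density of $S+\mathcal N(0,\gamma I)$ at $y$ is $(2\pi\gamma)^{-m/2}e^{-\mathcal F}$. Since Thm. 1 is uniform in $y$, it identifies the prior over noisy outputs up to a factor $e^{o(n)}$ wherever $\mathcal F=O(n)$.

**Remark 3.** We do not treat untruncated Gaussian readouts. Under that prior, one neuron can carry a macroscopic part of the output at a cost of order $n$ (compare [11]).

### 3.2 Alternate representation and limiting results

The stationarity condition for (2) is the self-consistent equation

$$\frac{d\nu}{dP}\propto\exp\Big(\frac{\langle R_\nu,F\rangle}{\gamma\sqrt n}-\frac1{2n}(F-\mathbb E_\nu F)^\top G_\nu(F-\mathbb E_\nu F)\Big).$$

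The first term aligns neurons with the residual. The second penalizes neurons that add variance in directions where the others cannot cancel it. When $m=o(n)$ the determinant in (2) is negligible, and we recover the mean-field principle.

The determinant is concave in $\nu$, so $\Psi$ need not be convex. We say that a family of datasets has a *single phase* if, uniformly over the family,

$$\Psi(\nu),\Psi(\nu')\le\Psi^*+o(n)\quad\Longrightarrow\quad\|R_\nu-R_{\nu'}\|^2+\|G_\nu-G_{\nu'}\|_1=o(n).$$

**Proposition 1.** *Datasets with $\Psi^*=O(n)$ have a single phase in each of these cases.*

- *(a) $m\le a\gamma n$ for a constant $a<8$, with no further condition on the data.*
- *(b) $\|K\|=o(m)$ and $f(\cdot\,;b)=\pm\sigma$ for one function $\sigma$, at any ratio $m/n$.*

## 4 Statistical implications

### 4.1 Test error for an arbitrary data distribution

Let the examples be iid from a distribution that may depend on $n$. Let $\ell(s,y)$ be a bounded loss that is Lipschitz in $s$, uniformly in $y$. Define $E_{\rm test}$ as the expected loss, on a fresh example, of a network drawn from the posterior given $m-1$ examples.

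**Theorem 3.** *In addition to Assumptions 1 and 2, suppose that $m\ge n/A$ and $\mathbb E\mathcal F=O(n)$. Suppose also that the sample of size $m$ lies in a single-phase family with probability tending to one. For this sample, choose $\nu$ measurably with $\Psi(\nu)\le\Psi^*+1$, and write $R=R_\nu$ and $G=G_\nu$. Then, with $Z$ an independent standard Gaussian,*

$$E_{\rm test}=\mathbb E\,\frac1m\sum_{\alpha=1}^m\ell\Big(y_\alpha-\frac{R_\alpha}{\gamma G_{\alpha\alpha}}+\sqrt{\frac1{G_{\alpha\alpha}}-\gamma}\;Z,\ y_\alpha\Big)+o(1).$$

The test residual is the training residual divided by $\gamma G_{\alpha\alpha}$, exactly as in ridge regression with kernel $C_\nu$. If the diagonal of $G$ is constant, its mean square is the GCV statistic $m\|R\|^2/(\gamma\operatorname{tr}G)^2$. The correspondence observed in [1] therefore survives the training of the features. The residual $R$ itself is determined by the nonlinear problem (2).

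### 4.2 Trained mixtures can adapt better than single nonlinearities

Call the mixture *symmetric* if an involution of $b$ preserves $\mu_B$ and changes the sign of $f$. For a law $\rho$ of $b$, let $\Phi_\rho=\mathbb E_{b\sim\rho}\mathrm{Cov}_wF(w,b)$, where $w\sim\mathcal N(0,I)$.

**Corollary 1.** *Suppose that the mixture is symmetric, $\|K\|=o(m)$, and $y\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le A$. Then*

$$\mathbb E\mathcal F=\inf_\rho\Big\{nD(\rho\|\mu_B)+\frac12\log\det\Big(I+\frac{\Phi_\rho}\gamma\Big)+\frac12\operatorname{tr}\Sigma(\gamma I+\Phi_\rho)^{-1}\Big\}+o(n).$$

Training thus selects the mixture that best explains the labels, subject to an entropy penalty. For a single nonlinearity only the scale of $\Phi_\rho$ can change, as in the ansatz of [9].

The formula is explicit for nearly orthogonal data, as studied in [1]. Suppose the inputs are unit vectors and $\sum_{\alpha\ne\beta}K_{\alpha\beta}^4=o(m)$. Put $\eta(b)=\mathrm{Var}f(Z;b)$ and $\zeta(b)=(\mathbb E\,Zf(Z;b))^2$. The Hermite expansion gives

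$$\Phi_\rho=(\mathbb E_\rho\zeta)K+\mathbb E_\rho(\eta-\zeta)I$$

up to $o(m)$ in trace norm. The optimal $\rho$ is then an exponential tilt of $\mu_B$ by $\eta$ and $\zeta$.

To compare mixtures, let the *regret* $\mathcal R$ be the relative entropy between $\mathcal N(0,\Sigma)$ and the network's prior law of the labels. It is the total excess log-loss when the labels are predicted one at a time. By Cor. 1,

$$\mathcal R=\inf_\rho\big\{nD(\rho\|\mu_B)+D\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\gamma I+\Phi_\rho)\big)\big\}+o(n).$$

Take the inputs $\pm e_1,\dots,\pm e_{m/2}$, and let $\Pi_{\rm o}$ and $\Pi_{\rm e}$ project onto odd and even label vectors. Consider the two tasks $\Sigma=I+2\Pi_{\rm o}$ and $\Sigma=I+2\Pi_{\rm e}$. An activation whose odd and even parts have variances $\eta_{\rm o}$ and $\eta_{\rm e}$ has covariance $2\eta_{\rm o}\Pi_{\rm o}+2\eta_{\rm e}\Pi_{\rm e}$.

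A single nonlinearity fixes the order of the two eigenvalues of $\gamma I+\Phi_\rho$. On one of the tasks, the best it can do is to make both equal to $2$. Hence $\mathcal R\ge\frac m4\log\frac43-o(n)$ on that task, for every $\gamma$ and every bounded symmetric readout prior.

Now take $\gamma=1$ and the uniform mixture of $\pm z$ and $\pm|z|/\sqrt{1-2/\pi}$. Restricting $\rho$ to the matching pair gives $\mathcal R\le n\log2+o(n)$ on both tasks. The advantage is unbounded as $m/n$ grows.

## 5 Conclusions

We have shown that a trained one-hidden-layer network of proportional width is governed, on arbitrary inputs, by a variational problem for one neuron. Its solutions give the free energy, the posterior outputs and, in a single phase, the test error.

The results concern the posterior and do not bound the time needed to sample it. We give no convergence rates. Deeper networks, unbounded readouts and the test error under phase coexistence are not covered.

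## References

[1] B. Adlam, J. Levinson, J. Pennington. A random matrix perspective on mixtures of nonlinearities in high dimensions. arXiv:1912.00827.

[2] J. Pennington, P. Worah. Nonlinear random matrix theory for deep learning. NeurIPS, 2017.

[3] C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. Ann. Appl. Probab., 2018.

[4] Y. Dandi et al. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. AISTATS, 2025.

[5] R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

[6] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[7] D. Vaintrob, K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.

[8] Q. Li, H. Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. Phys. Rev. X, 2021.

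[9] R. Pacelli et al. A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. Nat. Mach. Intell., 2023.

[10] P. Baglioni et al. Kernel renormalization in Bayesian deep neural networks: the equivalent Wishart ansatz in the proportional regime. arXiv:2605.29684.

[11] Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks. arXiv:2612.35680.

[12] I. Seroussi, G. Naveh, Z. Ringel. Separation of scales and a thermodynamic description of feature learning in some CNNs. Nat. Commun., 2023.

[13] N. Rubin et al. From kernels to features: a multi-scale adaptive theory of feature learning. arXiv:2502.03210.

[14] B. Hanin, A. Zlokapa. Bayesian interpolation with deep linear networks. PNAS, 2023.

[15] F. Bassetti et al. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. arXiv:2406.03260.

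[16] F. Camilli, D. Tieplova, J. Barbier. Fundamental limits of overparametrized shallow neural networks for supervised learning. arXiv:2307.05635.

[17] S. Chatterjee, A. Dembo. Nonlinear large deviations. Adv. Math., 2016.

[18] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. GAFA, 2018.

[19] E. Bolthausen. Laplace approximations for sums of independent random vectors. Probab. Theory Relat. Fields, 1986.

[20] R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab., 2020.

[21] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[22] M. Opper, O. Winther. Gaussian processes for classification: mean-field algorithms. Neural Comput., 2000.

[23] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

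[24] R. Powers, E. Størmer. Free states of the canonical anticommutation relations. Comm. Math. Phys., 1970.

[25] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

---

# Supplementary Materials

## A Outline for the proof

Sec. B absorbs up to $r$ principal components into the bias and proves a central limit theorem for what remains. Secs. C and D split the neurons into $k$ groups and prove matching lower and upper bounds on (1). Secs. E to G deduce the stated results.

Constants $c$ depend only on $\gamma$, $A$ and $L$. The symbol $\varepsilon$ denotes any quantity, uniform over the data, that vanishes when $n\to\infty$, then $r\to\infty$, then $k\to\infty$. Letting $r$ and $k$ grow slowly turns an error $\varepsilon n$ into $o(n)$. Conditional optimal couplings are chosen measurably.

We use three standard inequalities:

- Talagrand's inequality [23]: $W_2^2(\mu,\mathcal N(0,I))\le2D(\mu\|\mathcal N(0,I))$.
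- The Powers–Størmer inequality [24]: $\|C^{1/2}-C'^{1/2}\|_F^2\le\|C-C'\|_1$ for $C,C'\succeq0$. It implies $W_2^2(\mathcal N(0,C),\mathcal N(0,C'))\le\|C-C'\|_1$.
- For random vectors, by Cauchy–Schwarz,

$$\|\mathbb EUU^\top-\mathbb EU'U'^\top\|_1\le\|U-U'\|_{L^2}\big(\|U\|_{L^2}+\|U'\|_{L^2}\big).\tag{S1}$$

For $C,C'\succeq0$, put

$$\mathcal L(C)=\tfrac12\log\det(I+C/\gamma),\qquad V(C)=\gamma I-\gamma^2(\gamma I+C)^{-1},$$

$$d(C,C')=|\mathcal L(C)-\mathcal L(C')|+\|V(C)-V(C')\|_1\le c\|C-C'\|_1.$$

## B Principal components as biases

Since $\operatorname{tr}K\le m$, fewer than $r$ eigenvalues of $XX^\top$ exceed $m/r$. Split the input space into their eigenspace and its complement, and write $x_\alpha=(p_\alpha,q_\alpha)$ and $w=(g,\xi)$. The matrix $K^\flat=(\langle q_\alpha,q_\beta\rangle)$ satisfies $\|K^\flat\|\le m/r$ and $\|K^\flat\|_F^2\le m^2/r$. In particular, $F$ is $\sqrt{m/r}$-Lipschitz in $\xi$.

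Call $\tau=(g,b)$ the *type* of the neuron. With $\xi$ standard Gaussian, define

$$M(\tau)=\mathbb E_\xi F,\qquad\tilde F=F-M(\tau),\qquad\Phi(\tau)=\mathbb E_\xi\tilde F\tilde F^\top,\qquad\Phi_\nu=\mathbb E_\nu\Phi(\tau).$$

The Gaussian Poincaré inequality gives $\operatorname{tr}\Phi(\tau)\le m$ and $\|\Phi(\tau)\|\le m/r$. Hence $\|\Phi(\tau)\|_F^2\le m^2/r$.

By Arzelà–Ascoli, the functions $f(\cdot\,;b)$ form a totally bounded set in the norm $\sup_z|f(z)|/(1+z^2)$. Partition the types with $\|g\|\le r$ into finitely many *cells*, on each of which $g$ varies by at most $1/r$ and $f(\cdot\,;b)$ by at most $r^{-3}$ in this norm. The number of cells is bounded in terms of $r$. Within a cell, $\mathbb E_\xi\|F(\tau,\xi)-F(\tau',\xi)\|^2\le cm/r^2$, so (S1) gives

$$\|\Phi(\tau)-\Phi(\tau')\|_1\le cm/r.\tag{S2}$$

The types with $\|g\|>r$ form one further *outer cell*.

**Lemma 1.** *There is an orthogonal projection $\Pi$ on $\mathbb R^m$, of rank bounded in terms of $r$, with the following property. If $D(\nu\|P)=h$, then $(\tau,\xi)\sim\nu$ can be coupled with a standard Gaussian $\xi^0$ independent of $\tau$ so that*

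$$F(\tau,\xi)=\Pi M(\tau)+\tilde F(\tau,\xi^0)+e,\qquad\mathbb E\|e\|^2\le cm(1+h)/r.\tag{S3}$$

*Moreover $\mathbb E_\nu\|F\|^2\le cm(1+h)$, and*

$$\|C_\nu-\mathrm{Cov}_\nu(\Pi M)-\Phi_\nu\|_1\le\frac{cm(1+h)}{\sqrt r},\qquad d(C_\nu,\Phi_\nu)\le\varepsilon n(1+h).\tag{S4}$$

*Proof.* Talagrand's inequality, applied conditionally on $\tau$, gives $\xi^0$ with $\mathbb E\|\xi-\xi^0\|^2\le2h$. Thus $\mathbb E\|F(\tau,\xi)-F(\tau,\xi^0)\|^2\le2hm/r$. Applied to $g$, it gives $\mathbb E\|g\|^2\le2r+4h$ and $\mathbb E\langle g,p_\alpha\rangle^2\le2+4h$. Hence $\mathbb E\|M\|^2\le cm(1+h)$.

We have $M(\tau)_\alpha=\mathbb E_Zf(\langle g,p_\alpha\rangle+\|q_\alpha\|Z;b)$. This is a $\sqrt{1+\|g\|^2}$-Lipschitz function of the point $(p_\alpha,\|q_\alpha\|)$, which lies in a unit ball of dimension at most $r$. Partition that ball into sets of diameter at most $1/r$, and let $\Pi$ project onto the vectors that are constant on the corresponding groups of indices. Then $\|M-\Pi M\|^2\le m(1+\|g\|^2)/r^2$. This proves (S3) and the moment bound.

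The first two terms in (S3) are uncorrelated, so (S1) gives the first part of (S4). Adding $\mathrm{Cov}_\nu(\Pi M)$ to $\Phi_\nu$ moves it by at most $c\operatorname{rank}(\Pi)\log(2+m(1+h))$ in the distance $d$. This gives the second part. ∎

**Lemma 2.** *Let $\tau_1,\dots,\tau_N$ be independent types, possibly deterministic, and let $\xi_a$ be independent standard Gaussians, independent of the types. There is $Y\sim\mathcal N(0,\sum_a\mathbb E\Phi(\tau_a))$, independent of the types, with*

$$\mathbb E\Big\|\sum_a\tilde F(\tau_a,\xi_a)-Y\Big\|^2\le m^{3/2}\sqrt{N/r}.$$

*Proof.* Write $\xi_a=W_a(1)$ for independent Brownian motions, in a filtration that contains the types at time $0$. By the Clark–Ocone formula,

$$\tilde F(\tau_a,\xi_a)_\alpha=\int_0^1\psi_{a\alpha}(t)\,\langle q_\alpha,dW_a(t)\rangle,$$

where $|\psi_{a\alpha}|\le1$ and $\psi_a$ depends only on $(\tau_a,W_a)$. Put $\Theta_t=\sum_a\mathrm{diag}(\psi_a)K^\flat\mathrm{diag}(\psi_a)$.

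On an enlarged space, the sum of the $\tilde F$ equals $\int_0^1\Theta_t^{1/2}d\beta_t$ for an $m$-dimensional Brownian motion $\beta$ in this filtration. Set $Y=\int_0^1(\mathbb E\Theta_t)^{1/2}d\beta_t$, which has the required law and is independent of the types. By Itô's isometry and Powers–Størmer, the mean squared error is at most

$$\int_0^1\mathbb E\|\Theta_t-\mathbb E\Theta_t\|_1\,dt\le\sqrt m\int_0^1\big(\mathbb E\|\Theta_t-\mathbb E\Theta_t\|_F^2\big)^{1/2}dt\le\sqrt{mN}\,\|K^\flat\|_F.$$

The last step uses the independence of the summands of $\Theta_t$. ∎

## C Lower bound on the free energy

**Lemma 3.** *All variables below may be arbitrarily coupled, and the vectors are square integrable.*

*(i) If $T\sim\mathcal N(0,\Gamma)$, then $\mathbb E\langle T,v\rangle\le I(T;v)+\frac12\mathbb E\,v^\top\Gamma v$.*

*(ii) If $Z\sim\mathcal N(0,I_m)$ and $v_a$ is a function of $U_a$, then*

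$$\Big|\mathbb E\Big\langle Z,\sum_av_a\Big\rangle\Big|\le2\big(m+\mathrm{TC}(U)\big)^{1/2}\Big(\sum_a\mathbb E\|v_a\|^2\Big)^{1/2}.$$

*Proof.* Part (i) is the Gibbs inequality for the conditional law of $T$ given $v$.

For (ii), let $T=(Z+Z')/\sqrt2$ with $Z'$ a fresh standard Gaussian. Then $I(T;U)\le I(T;Z)\le m$. Relative entropy to a product law is superadditive, so

$$\sum_aI(T;U_a)\le\mathbb E\,D\Big(\mathrm{Law}(U\mid T)\,\Big\|\,\bigotimes_a\mathrm{Law}(U_a)\Big)=I(T;U)+\mathrm{TC}(U).$$

Apply (i) to $\pm\lambda v_a$, sum over $a$, and optimize $\lambda$. ∎

For the next two statements, fix the types. For a group $\mathcal I$ of neurons, write $S_{\mathcal I}(\xi)=n^{-1/2}\sum_{a\in\mathcal I}\tilde F(\tau_a,\xi_a)$. The next lemma says that a small group cannot remove its own Gaussian fluctuations.

**Lemma 4.** *Suppose $W_2(S_{\mathcal I},\mathcal N(0,C))\le\omega$ when $\xi=(\xi_a)_{a\in\mathcal I}$ is standard Gaussian. Now let $\xi$ have any law with relative entropy $h$ to the standard Gaussian. Then $\xi$ can be coupled with $Z\sim\mathcal N(0,I_m)$ so that, for every symmetric matrix $B$,*

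$$\mathbb E\langle BZ,S_{\mathcal I}(\xi)\rangle\ge\operatorname{tr}(BC^{1/2})-c\|B\|\Big(\omega\sqrt n+\sqrt{h|\mathcal I|}+r^{-1/4}(n+h)\Big).$$

*Proof.* Couple $\xi$ with a standard Gaussian $\xi^0$ so that $\mathbb E\|\xi-\xi^0\|^2\le2h$. Let $\delta=r^{-1/2}$ and $\xi^1=\sqrt{1-\delta}\,\xi^0+\sqrt\delta\,\xi'$, with $\xi'$ a fresh standard Gaussian. Since $\xi^1$ is standard Gaussian, we can choose $Z$ with $\mathbb E\|S_{\mathcal I}(\xi^1)-C^{1/2}Z\|^2\le\omega^2$. Then

$$\mathbb E\langle BZ,S_{\mathcal I}(\xi^1)\rangle\ge\operatorname{tr}(BC^{1/2})-\|B\|\,\omega\sqrt m.$$

Let $U_a=(\xi_a,\xi_a^1)$. Compare the law of $U$ with the product law that it would have if $\xi$ were equal to $\xi^0$. The chain rule and convexity give

$$\mathrm{TC}(U)\le h+\frac{1-\delta}{2\delta}\mathbb E\|\xi-\xi^0\|^2\le h\sqrt r.$$

Passing through $\xi^0$, we also have

$$\sum_a\mathbb E\|F(\tau_a,\xi_a)-F(\tau_a,\xi_a^1)\|^2\le4m\big(h/r+|\mathcal I|/\sqrt r\big).$$

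Apply Lem. 3(ii) to $v_a=n^{-1/2}B\big(F(\tau_a,\xi_a)-F(\tau_a,\xi_a^1)\big)$. The claim follows because

$$(m+h\sqrt r)\big(h/r+|\mathcal I|/\sqrt r\big)\le h|\mathcal I|+cr^{-1/2}(n+h)^2.\qquad∎$$

**Proposition 2.** *Let $\bar\Phi=\frac1n\sum_a\Phi(\tau_a)$. If $\xi=(\xi_1,\dots,\xi_n)$ has relative entropy $H<\infty$ to the standard Gaussian, then*

$$\mathrm{TC}(\xi)+\frac{\mathbb E\|S-\mathbb ES\|^2}{2\gamma}\ge\mathcal L(\bar\Phi)+\frac{W_2^2\big(S-\mathbb ES,\mathcal N(0,V(\bar\Phi))\big)}{4\gamma}-\varepsilon(n+H).$$

*Proof. Step 1: groups.* Assign the neurons independently and uniformly to groups $\mathcal I_1,\dots,\mathcal I_k$. Put $\Phi_j=\frac1n\sum_{a\in\mathcal I_j}\Phi(\tau_a)$ and $C=\bar\Phi/k$. The expectation of $\sum_j\|\Phi_j-C\|_F^2$ is at most $m^2/(nr)$. For large $n$ we can therefore fix an assignment with

$$|\mathcal I_j|\le2n/k,\qquad\|\Phi_j-C\|_1\le cn/\sqrt r.$$

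Write $S_j=S_{\mathcal I_j}$. By Lem. 2, each group satisfies the hypothesis of Lem. 4 with $\omega^2=cn/\sqrt r$.

*Step 2: a Gaussian martingale.* Let $h_j$ be the relative entropy to the standard Gaussian of the conditional law of group $j$ given the earlier groups. Then $\sum_j\mathbb Eh_j=H$. Apply Lem. 4 to this conditional law, and draw $Z_j$ from the resulting coupling using fresh randomness. The vector $Z_j$ is standard Gaussian, and it is independent of the earlier groups together with $Z_1,\dots,Z_{j-1}$. Define

$$G_j=\big(\gamma I+(k-j+1)C\big)^{-1},\quad B_j=G_jC^{1/2},\quad T_j=\sum_{i\le j}B_iZ_i,\quad\Gamma_j=\sum_{i\le j}B_i^2.$$

Thus $T_j\sim\mathcal N(0,\Gamma_j)$ and $\|B_j\|^2\le1/(4\gamma(k-j+1))$. For each eigenvalue of $\bar\Phi$, compare Riemann sums with the integrals of $(\gamma+u)^{-2}$ and $(\gamma+u)^{-1}$. This gives

$$\|\Gamma_j\|\le\frac1\gamma,\qquad\|\gamma^2\Gamma_k-V(\bar\Phi)\|_1\le\frac mk,\qquad\frac12\sum_j\operatorname{tr}G_jC\ge\mathcal L(\bar\Phi)-\frac m{2k\gamma}.\tag{S5}$$

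Let $\mathcal D=\mathbb E\|S-\mathbb ES-\gamma T_k\|^2$. Since $Z_i$ is independent of $S_j$ for $i>j$, expanding the square gives

$$\frac{\mathbb E\|S-\mathbb ES\|^2}{2\gamma}=\frac{\mathcal D}{2\gamma}+\sum_j\mathbb E\langle B_jZ_j,S_j\rangle+\sum_j\mathbb E\langle T_{j-1},S_j\rangle-\frac\gamma2\operatorname{tr}\Gamma_k.\tag{S6}$$

*Step 3: the two sums.* By Cauchy–Schwarz,

$$\sum_j\|B_j\|\,\mathbb E\sqrt{h_j|\mathcal I_j|}\le c\sqrt{nH(1+\log k)/k}.$$

Lem. 4 therefore bounds the first sum in (S6) below by $\sum_j\operatorname{tr}G_jC-\varepsilon(n+H)$.

The chain rule and data processing give $\mathrm{TC}(\xi)\ge\sum_j\sum_{a\in\mathcal I_j}I(\xi_a;T_{j-1})$. Apply Lem. 3(i) with $v=-\tilde F_a/\sqrt n$, where $\tilde F_a=\tilde F(\tau_a,\xi_a)$:

$$\mathrm{TC}(\xi)+\sum_j\mathbb E\langle T_{j-1},S_j\rangle\ge-\frac1{2n}\sum_j\sum_{a\in\mathcal I_j}\mathbb E\,\tilde F_a^\top\Gamma_{j-1}\tilde F_a.$$

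Talagrand's inequality couples $\xi$ with a standard Gaussian $\xi^0$ so that $\frac1n\sum_a\mathbb E\|\tilde F_a-\tilde F(\tau_a,\xi_a^0)\|^2\le2mH/(nr)$. By (S1), (S5) and Step 1, the right side above is at least $-\frac12\sum_j\operatorname{tr}\Gamma_{j-1}C-\varepsilon(n+H)$.

*Step 4: conclusion.* The trace terms add up to

$$\sum_j\operatorname{tr}\Big[G_jC-\frac12G_j^2C\big(\gamma I+(k-j)C\big)\Big]\ge\frac12\sum_j\operatorname{tr}G_jC\ge\mathcal L(\bar\Phi)-\varepsilon n.$$

Finally, (S5) gives $W_2^2\big(S-\mathbb ES,\mathcal N(0,V(\bar\Phi))\big)\le2\mathcal D+2m/k$. ∎

**Removing the conditioning on types.** Let $\pi$ be the posterior, and assume $\mathcal F\le Ln$. Let $\boldsymbol\tau$ be the list of types, and let $J$ record the number of types in each cell. For fixed $r$, the entropy $\mathrm{Ent}(J)$ is $O(\log n)$.

Let $\pi'$ have the same law of $\boldsymbol\tau$ as $\pi$, with the $\xi_a$ conditionally independent and their conditional marginals unchanged. Given $J$, each neuron has law $\nu_J$ under both $\pi$ and $\pi'$. Hence

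$$\begin{aligned}D(\pi\|P^{\otimes n})-\mathbb E\,\mathrm{TC}(\xi\mid\boldsymbol\tau)&=D(\pi'\|P^{\otimes n})\\&=\mathbb E\,D\big(\pi'(\cdot\mid J)\,\|\,P^{\otimes n}\big)-\mathrm{Ent}(J)\\&\ge n\,\mathbb ED(\nu_J\|P)-\varepsilon n.\end{aligned}$$

In particular $\mathbb ED(\nu_J\|P)\le L+\varepsilon$.

The expected fraction of neurons in the outer cell is at most $\mathbb E\|g_1\|^2/r^2\le c/r$. Since $\mathbb E[\bar\Phi\mid J]=\Phi_{\nu_J}$, (S2) gives $\mathbb E\|\bar\Phi-\Phi_{\nu_J}\|_1\le cm/r$. Together with (S4), this yields $\mathbb E\,d(\bar\Phi,C_{\nu_J})\le\varepsilon n$.

The squared error splits as

$$\mathbb E\|y-S\|^2=\mathbb E\|R_{\nu_J}\|^2+\mathbb E\big\|\mathbb E[S\mid\boldsymbol\tau]-\mathbb E[S\mid J]\big\|^2+\mathbb E\big\|S-\mathbb E[S\mid\boldsymbol\tau]\big\|^2.$$

Insert these relations in (1) and apply Prop. 2 conditionally on $\boldsymbol\tau$, where $\mathbb EH\le Ln$. Besides $\mathbb E\Psi(\nu_J)$, two nonnegative terms remain: the middle term above, and the Wasserstein term of Prop. 2. By the triangle inequality, they and $\|V(\bar\Phi)-V(C_{\nu_J})\|_1$ control the distance from $\mathrm{Law}(S\mid J)$ to $Q_{\nu_J}$. We obtain

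$$\mathcal F\ge\mathbb E\Psi(\nu_J)+\frac1{12\gamma}\mathbb E\,W_2^2\big(\mathrm{Law}(S\mid J),Q_{\nu_J}\big)-\varepsilon n.\tag{S7}$$

## D Upper bound on the free energy

We first remove very large weights. This is the only use of the slopes in Assumption 2.

**Lemma 5.** *There is a sequence $\beta_n\to0$ such that every $\nu$ with $\Psi(\nu)\le Ln$ can be replaced by a law $\nu'$ with $\Psi(\nu')\le\Psi(\nu)+o(n)$ and the following property. Under $\nu'$ one can write $w=w^0+\Delta$, where $\|\Delta\|\le\beta_n\sqrt n$ and the law of $w^0$ is at most twice the standard Gaussian law.*

*Proof.* Fix $\beta\in(0,1)$. Under $\nu$, write $w=w^0+\Delta$ with $w^0$ standard Gaussian and $\mathbb E\|\Delta\|^2\le2L$. Let $\Omega=\{\|\Delta\|>\beta\sqrt n\}$ and $t=\|\Delta\|/n^{1/3}$. Then

$$p:=\Pr(\Omega)\le\frac{2L}{\beta^2n},\qquad\mathbb E\|\Delta\|1_\Omega\le\frac{2L}{\beta\sqrt n},\qquad p':=\mathbb E\,t1_\Omega\le\frac{2L}{\beta n^{5/6}}.$$

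If $p=0$, keep $\nu$. Otherwise, divide the values of $b$ into finitely many classes on which both slopes vary by at most $\beta^2$. Define two laws.

- Let $\nu_0$ be the law of $(w,b)$ given $\Omega^c$.
- To sample from $\nu_1$, draw $(\Delta,b)$ with its law reweighted by $t1_\Omega/p'$. Output $(w'+\Delta/t,b')$, where $w'$ is a fresh standard Gaussian and $b'$ is drawn from $\mu_B$ conditioned on the class of $b$.

Set $\nu'=(1-p')\nu_0+p'\nu_1$. We compare the three terms of $\Psi$.

For the entropy, $(1-p)D(\nu_0\|P)$ is at most $D(\nu\|P)$ plus the binary entropy of $p$. Also $D(\nu_1\|P)\le n^{2/3}/2+O_\beta(1)$. By convexity, $D(\nu'\|P)\le D(\nu\|P)+o(1)$.

For the mean, let $F_\infty$ be the feature vector of the positively homogeneous activation with slopes $s_\pm(b)$. Assumption 2, Hölder's inequality and $\mathbb E\|X^\top w^0\|^4\le3m^2$ give

$$\mathbb E[F1_\Omega]=\mathbb E[F_\infty(\Delta,b)1_\Omega]+O(\sqrt m\,p^{3/4}),$$

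$$p'\,\mathbb E_{\nu_1}F=\mathbb E[F_\infty(\Delta,b')1_\Omega]+O(\sqrt m\,p').$$

The main terms differ in norm by at most $\beta^2\sqrt m\,\mathbb E\|\Delta\|1_\Omega$. Also $\|\mathbb E_{\nu_0}F\|\le c\sqrt m$. Hence $\|R_{\nu'}-R_\nu\|\le(2L\beta+o(1))\sqrt m$.

For the determinant, $\nu$ and $\nu'$ are within $p+p'$ in total variation. Thus $\|\Phi_\nu-\Phi_{\nu'}\|_1=o(n)$ for every $r$, and (S4) gives $\mathcal L(C_{\nu'})=\mathcal L(C_\nu)+o(n)$.

Altogether $\Psi(\nu')\le\Psi(\nu)+(c\beta+o(1))n$. Now let $\beta\to0$ slowly. ∎

**Gaussian approximation of a group.** Let $\nu$ be a law produced by Lem. 5. Split the neurons into $k$ groups whose sizes differ by at most one. When group $j$ is iid from $\nu$, its centered sum $S_j=n^{-1/2}\sum_{a\in\mathcal I_j}(F(\theta_a)-\mathbb E_\nu F)$ satisfies

$$W_2^2\big(S_j,\mathcal N(0,C_\nu/k)\big)\le cn/\sqrt r+o(n).\tag{S8}$$

To see this, center and sum each of the three terms in (S3).

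- The terms $e$ are independent, and contribute variance at most $cm/r$.
- The vectors $\Pi M(\tau_a)/\sqrt m$ lie in a space of bounded dimension, have bounded second moments, and have norm at most $2+\|g_a\|$. Lem. 5 gives Lindeberg's condition. Along any subsequence on which their covariance converges, the normalized centered sum converges to a Gaussian in law and in second moment, hence in $W_2$.
- By Lem. 2, the normalized sum of the $\tilde F(\tau_a,\xi_a^0)$ is within squared distance $cn/\sqrt r$ of a Gaussian that is independent of the types.

The two Gaussians can be taken independent. The first part of (S4) then gives (S8).

**Correlating the groups.** Let $Y_1,\dots,Y_k$ be jointly Gaussian, each with law $\mathcal N(0,C_\nu/k)$, and independent across the eigendirections of $C_\nu$. In a direction with eigenvalue $\lambda$, give them pairwise correlation $-u/(k-1)$, where $u=\lambda/(\gamma+\lambda)$. In that direction their sum has variance $\gamma u$, and their total correlation is

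$$-\frac12\log(1-u)-\frac{k-1}2\log\Big(1+\frac u{k-1}\Big)\le\frac12\log\Big(1+\frac\lambda\gamma\Big)-\frac u2+\frac1{4(k-1)}.$$

Summing over directions,

$$\mathrm{TC}(Y)+\frac1{2\gamma}\mathbb E\Big\|\sum_jY_j\Big\|^2\le\mathcal L(C_\nu)+\varepsilon n.$$

Given $Y$, draw the groups independently, using for group $j$ the coupling with $Y_j$ provided by (S8). Call the resulting law $\pi$. Each group is still iid from $\nu$, so $\mathbb E_\pi S=\sqrt n\,\mathbb E_\nu F$ exactly. By data processing,

$$D(\pi\|P^{\otimes n})\le nD(\nu\|P)+\mathrm{TC}(Y).$$

Moreover, $\mathbb E\|S-\mathbb ES-\sum_jY_j\|^2\le k^2(cn/\sqrt r+o(n))=\varepsilon n$. Using $\pi$ in (1) gives $\mathcal F\le\Psi(\nu)+\varepsilon n$. Consequently,

$$\Psi^*\le Ln\quad\Longrightarrow\quad\mathcal F\le\Psi^*+o(n).\tag{S9}$$

## E Proofs of Thms. 1 and 2 and Prop. 1

By (S7) and (S9), if one of $\mathcal F$ and $\Psi^*$ is at most $Ln$, then both are at most $(L+1)n$ for large $n$. Both inequalities then apply. Since $\Psi(\nu_J)\ge\Psi^*$, they prove Thms. 1 and 2. ∎

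For Prop. 1, let $\bar\Psi$ be $\Psi$ with $C_\nu$ replaced by $\Phi_\nu$. By (S4), the two differ by at most $\varepsilon n$ on laws of bounded relative entropy. Let $\nu$ and $\nu'$ be near-minimizers. For $0<t<1$, put

$$\nu_t=(1-t)\nu+t\nu',\qquad\chi=\frac{d(\nu'-\nu)}{d\nu_t},\qquad G=(\gamma I+\Phi_{\nu_t})^{-1}.$$

The second derivative of $D(\nu_t\|P)$ is $\mathbb E_{\nu_t}\chi^2$, which is at least $\|\nu-\nu'\|_{\rm TV}^2$. For independent $\theta,\theta'\sim\nu_t$,

$$\begin{aligned}-\frac{d^2}{dt^2}\mathcal L(\Phi_{\nu_t})&=\frac12\mathbb E\big[\chi(\theta)\chi(\theta')\operatorname{tr}G\Phi(\tau)G\Phi(\tau')\big]\\&\le\frac12\mathbb E\big[\chi^2\operatorname{tr}\Phi(\tau)G\Phi_{\nu_t}G\big]\le\frac m{8\gamma}\mathbb E\chi^2.\end{aligned}$$

Here we used that the trace is nonnegative and that $\|G\Phi_{\nu_t}G\|\le1/4\gamma$. In case (a), it follows that

$$\frac{d^2}{dt^2}\bar\Psi(\nu_t)\ge(1-a/8)\,n\|\nu-\nu'\|_{\rm TV}^2+\|R_\nu-R_{\nu'}\|^2/\gamma.$$

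Since $\bar\Psi(\nu_{1/2})\ge\Psi^*-\varepsilon n$, both terms on the right are at most $\varepsilon n$. Hence $\|\Phi_\nu-\Phi_{\nu'}\|_1\le\varepsilon n$, and (S4) gives $\|G_\nu-G_{\nu'}\|_1\le\varepsilon n$.

In case (b), the component $g$ is absent for large $n$, and $\Phi_\nu$ does not depend on $\nu$. The same argument applies with $a=0$. ∎

## F Derivation of the test error

**Test residuals are tight.** Consider the posterior given $m-1$ examples. Its expected relative entropy to the prior and its expected total squared training error are $O(n)$, since removing an example decreases $\mathcal F$.

Write $S(x)$ for the output at an input $x$. Let $\varphi=\min(|S(x)-y|,T)$, and let $\varphi_\alpha$ be its value on example $\alpha$. Put $\Lambda=(m-1)\mathbb E_{x,y}\varphi-\sum_{\alpha<m}\varphi_\alpha$, a function of the network. The Gibbs inequality gives

$$\lambda\,\mathbb E\Lambda\le O(n)+\mathbb E\log\mathbb E_{P^{\otimes n}}e^{\lambda\Lambda}.$$

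The functional $h\mapsto\log\mathbb E_{P^{\otimes n}}e^h$ is convex, so the usual symmetrization applies. With iid standard Gaussians $Z_\alpha$ and $\lambda'=\sqrt{2\pi}\,\lambda$,

$$\mathbb E\log\mathbb E_{P^{\otimes n}}e^{\lambda\Lambda}\le\mathbb E\log\mathbb E_{P^{\otimes n}}e^{\lambda'\sum_\alpha Z_\alpha\varphi_\alpha}\le\mathbb E\log\mathbb E_{P^{\otimes n}}e^{\lambda'\langle Z,S\rangle}.$$

The second inequality is the soft-maximum form of the Sudakov–Fernique inequality [25]. Along the Gaussian interpolation between the two processes, the derivative is one quarter of a two-replica average of the difference of their increment variances. This is nonnegative because $\varphi_\alpha$ is 1-Lipschitz in $S_\alpha$.

The last partition function factorizes over neurons. By Jensen's inequality in $Z$, the right side is at most

$$n\,\mathbb E_X\log\mathbb E_P\,e^{\lambda'^2\|F\|^2/2n}.$$

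This is $O(n)$ for a small constant $\lambda$, since $|F_\alpha|\le1+|\langle w,x_\alpha\rangle|$. Hence $\mathbb E\Lambda=O(n)$ uniformly in $T$. Letting $T\to\infty$ gives, on a fresh example,

$$\mathbb E|S(x)-y|=O(1).\tag{S10}$$

**Removing one example.** Now take $m$ examples and a uniformly random index $\alpha$. Let $\mu_\alpha$ be the posterior law of $u=S_\alpha-y_\alpha$, and let $\mu_\alpha^-$ be its law under the posterior without example $\alpha$. By exchangeability,

$$E_{\rm test}=\mathbb E\int\ell(y_\alpha+u,y_\alpha)\,d\mu_\alpha^-(u).$$

Let $\mathcal T$ be the map that multiplies a law by $e^{-u^2/2\gamma}$ and normalizes it. Then $\mu_\alpha=\mathcal T\mu_\alpha^-$. Completing the square shows that likewise $\kappa_\alpha=\mathcal T\kappa_\alpha^-$, where

$$\kappa_\alpha=\mathcal N(-R_\alpha,\ \gamma-\gamma^2G_{\alpha\alpha}),\qquad\kappa_\alpha^-=\mathcal N\Big(-\frac{R_\alpha}{\gamma G_{\alpha\alpha}},\ \frac1{G_{\alpha\alpha}}-\gamma\Big).$$

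By Markov's inequality, $\mathcal F/n$ is bounded in probability. Thm. 2 and the single-phase hypothesis then give $W_2^2(\mathrm{Law}(S\mid J),Q_\nu)=o(n)$ in probability. Since $m\ge n/A$, the bounded-Lipschitz distance between $\mu_\alpha$ and $\kappa_\alpha$ tends to zero in probability.

The first absolute moment of $\mu_\alpha^-$ is bounded in probability by (S10). The same holds for $\kappa_\alpha^-$, because $1/G_{\alpha\alpha}\le\gamma+(C_\nu)_{\alpha\alpha}$ and both $\operatorname{tr}C_\nu/m$ and $\|R\|^2/m$ are bounded in probability.

The laws with first absolute moment at most $T$ form a weakly compact set, on which $\mathcal T$ is continuous and injective. Its inverse on the image of this set is therefore uniformly continuous. It follows that $\mu_\alpha^-$ and $\kappa_\alpha^-$ are close in the bounded-Lipschitz distance, in probability. Since $\ell$ is bounded and Lipschitz, this proves Thm. 3. ∎

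## G The mixture selected by training

We prove Cor. 1. Since $\|K\|=o(m)$, the type is just $b$ for large $n$. Thus $\Phi_\nu=\Phi_\rho$, where $\rho$ is the law of $b$ under $\nu$. Symmetry gives $\mathbb E_PF=0$, so $\mathcal F$ and $\Psi(P)$ are at most $c(n+\|y\|^2)$. By Thm. 1, it suffices to compute $\mathbb E\Psi^*$.

**Lower bound.** By (S2), the matrices $\Phi_\rho$ are covered by trace-norm balls of radius $cm/r$, whose number is bounded in terms of $r$. Let $\mathcal S_i$ be the convex set of laws with $D(\nu\|P)\le L$ and $\Phi_\nu$ in the $i$th ball. Discard the empty sets, and let $\Psi_i^*=\inf_{\mathcal S_i}\Psi$.

For a large constant $L$, we have $\Psi^*=\min_i\Psi_i^*$ outside an event of exponentially small probability. Each $\sqrt{\Psi_i^*}$ is $(2\gamma)^{-1/2}$-Lipschitz in $y$, so it has bounded variance. Therefore $\mathbb E\Psi^*=\min_i\mathbb E\Psi_i^*+o(n)$.

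Fix $i$ and choose near-minimizers $\nu_y\in\mathcal S_i$ measurably. Let $\bar\nu=\mathbb E\nu_y\in\mathcal S_i$ and $G=G_{\bar\nu}$. If $\theta\sim\nu_y$ given $y$, then $\mathbb ED(\nu_y\|P)=D(\bar\nu\|P)+I(\theta;y)$. Lem. 3(i), with $T=Gy$ and $v=(F-\mathbb E_{\bar\nu}F)/\sqrt n$, gives

$$nI(\theta;y)\ge\sqrt n\,\mathbb E\langle Gy,F\rangle-\tfrac12\operatorname{tr}(G\Sigma GC_{\bar\nu}).$$

Add to this the expectation of the inequality $\|R_{\nu_y}\|^2/2\gamma\ge\langle Gy,R_{\nu_y}\rangle-\frac\gamma2\|Gy\|^2$. The right sides sum to $\frac12\operatorname{tr}\Sigma G$.

Let $\rho$ be the law of $b$ under $\bar\nu$. Then $D(\bar\nu\|P)\ge D(\rho\|\mu_B)$. By (S4), both $C_{\nu_y}$ and $C_{\bar\nu}$ are within $\varepsilon n$ of $\Phi_\rho$ in the distance $d$. This proves the lower bound.

**Upper bound.** It suffices to consider $\rho$ of bounded relative entropy. Symmetrizing $\rho$ preserves $\Phi=\Phi_\rho$ and does not increase $D(\rho\|\mu_B)$, so we may assume $\mathbb E_\rho M=0$. Put $G=(\gamma I+\Phi)^{-1}$.

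Draw $N=\lceil n/k\rceil$ neurons iid from $\nu^0=\mathcal N(0,I)\otimes\rho$. Lem. 2 gives $Z\sim\mathcal N(0,I_m)$, independent of the $b_a$, with

$$\mathbb E\Big\|N^{-1/2}\sum_a\tilde F_a-\Phi^{1/2}Z\Big\|^2\le cn\sqrt{k/r}.$$

Couple $y$ with $Z$ so that $Z$ equals $k^{-1/2}\Phi^{1/2}Gy$ plus a centered Gaussian independent of $y$. This is possible for large $k$, because $\|\Phi^{1/2}G\Sigma G\Phi^{1/2}\|\le A/4\gamma$. Make $y$ conditionally independent of the neurons given $Z$.

Let $\nu_y$ be the law, given $y$, of a uniformly chosen neuron. Its $b$-marginal is $\rho$, so $D(\nu_y\|P)=D(\rho\|\mu_B)+D(\nu_y\|\nu^0)$. Superadditivity and data processing give

$$n\,\mathbb ED(\nu_y\|\nu^0)\le kI(y;Z)\le\tfrac12\operatorname{tr}(\Phi G\Sigma G)+cm/k.$$

Taking conditional expectations given $y$ in the coupling shows that $\mathbb E\|\sqrt n\,\mathbb E_{\nu_y}F-\Phi Gy\|^2\le\varepsilon n$. Hence

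$$\frac1{2\gamma}\mathbb E\|R_{\nu_y}\|^2\le\frac\gamma2\operatorname{tr}(G\Sigma G)+\varepsilon n.$$

The last two traces add up to $\frac12\operatorname{tr}\Sigma G$. Finally, (S4) gives $\mathbb E\mathcal L(C_{\nu_y})\le\mathcal L(\Phi)+\varepsilon n$. This proves the upper bound. ∎
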